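# From Initialization to Collapse: Reversed Scaling Laws for Sine Neural Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

Shrinking the variance of the output layer has been proposed as a way to train neural fields with fewer neurons. We ask whether this still works when the frequency of the activation is high enough to resolve the samples, and prove that the effect reverses. Consider a two-layer sine field fitting broadband two-channel signals on $N$ grid points, at a frequency of Nyquist order. The width beyond which gradient descent fits every such signal is $N^{1+o(1)}$ under LeCun's initialization, and $N^{3/2+o(1)}$ under the reduced-variance scheme of Saratchandran, Ramasinghe and Lucey. These are their two exponents, exchanged. At higher frequencies the second exponent rises to $2$, while the first stays at $1$. For the lower bound we follow the nonlinear dynamics for all time and show that, with high probability, it ends in a spurious local minimum.

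## 1. Introduction

Neural fields represent a signal by a network acting on coordinates, often with the activation $\sin(\omega x)$ [2]. Saratchandran, Ramasinghe and Lucey [1] studied how the width $n$ of such a network should grow with the number $N$ of samples. For shallow networks they give the sufficient width $N^{3/2}$ under LeCun's initialization, whose output variance is $1/n$. They give the width $N$ under their *Initialization 1*, whose output variance is $2/n^{3/2}$. From this they draw a design rule: lowering the output variance lowers the required width.

That comparison is between two upper bounds, both at fixed $\omega$. To cover the frequencies that a finer grid resolves, however, $\omega$ must grow with $N$. We therefore ask: **once the frequency resolves the grid, in which direction does the output variance move the width that gradient descent actually needs?**

In the setting of Sec. 3, the answer for broadband signals is as follows, up to factors $N^{o(1)}$.

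| | LeCun | Initialization 1 |
|---|---|---|
| Sufficient width in [1] (fixed $\omega$, unit-norm inputs) | $N^{3/2}$ | $N$ |
| Threshold at Nyquist-order $\omega$ | $N$ | $N^{3/2}$ |
| Threshold, worst case over higher $\omega$ | $N$ | $N^{2}$ |

The contributions are:

1. A convergence theorem for every output variance. Its width requirement weakens as the variance grows.
2. A failure theorem for small variance, which matches the convergence theorem up to logarithms.
3. A reparameterization under which nearly linear width suffices for every variance.

## 2. Related Work

Convergence proofs for wide networks usually show that the tangent kernel barely moves [3, 4, 5]. This gives width $\tilde O(N^{3/2})$ for smooth shallow networks under assumptions on the data [6]. That a large output scale keeps training in this regime is the lazy training principle of [7]. Our convergence proof follows this strategy, using a Fourier supremum norm in place of the Euclidean norm. These results do not say whether training fails below their bounds.

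Small initializations are known to make neurons cluster [8, 9]. The closest work to our failure theorem is by Boursier and Flammarion [10]. They show that this early alignment leads arbitrarily wide ReLU networks to a spurious stationary point on a three-point data set, and we take from them the idea that alignment can cause failure. Holzmüller and Steinwart [11] prove failure for ReLU networks whose kinks start at the origin and never reach the data. In our result $N$ grows, the initial features are almost perfectly conditioned, and failure persists up to the width at which convergence is guaranteed.

Local minima built from coincident neurons go back to Fukumizu and Amari [12], and Ding, Li and Sun [13] construct spurious minima for smooth networks of any width. Those constructions do not show that training reaches the minima with high probability.

## 3. Notation

Let $m$ be even, and let $X=\{i/m:\ m/2\le i\le 5m/2\}$ be the uniform grid of $N=2m+1$ points in $[\frac12,\frac52]$. Its Nyquist frequency is $\pi m$. A signal is a map $Y:X\to\mathbb R^2$. The field, residual and loss are

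$$f(x)=\sum_{j=1}^n a_j\sin(\omega w_jx),\qquad r=Y-f,\qquad \mathcal L=\tfrac12\sum_{x\in X}|r(x)|^2 .$$

Both layers are trained with the same learning rate, from independent weights $w_j\sim\mathcal N(0,1)$ and $a_j\sim\mathcal N(0,\sigma^2I_2)$. LeCun's initialization is $\sigma^2=1/n$, and Initialization 1 is $\sigma^2=2/n^{3/2}$.

This model also describes the network of [1] with all biases trained from zero, on the symmetrized data $\{\pm(x,Y(x))\}$. There the residual stays odd, so every bias gradient vanishes.

We write $\ell=\log n$ and assume throughout that

$$n\ge N\ell^{24},\qquad \omega\ge N\ell. \tag{3.1}$$

The constants $C,c$ and those in $O(\cdot)$ are absolute, and $N$ is large. The abbreviation w.h.p. means with probability tending to one as $N\to\infty$. Statements about *training* hold for gradient flow, and for gradient descent at every sufficiently small learning rate. How small may depend on the signal and the initial weights.

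## 4. Theoretical Scaling Laws

We state the results here and defer the main proofs to the supplementary material.

**Definition 4.1.** The *spectral peak* of a signal is $\|Y\|_*=\sup_{\xi\in\mathbb R}\big|\sum_{x\in X}Y(x)e^{i\xi x}\big|$. A signal is *broadband* if $\|Y\|_*\le\sqrt N\log N$.

A signal of mean power $N^{-1}\sum_x|Y(x)|^2=1$ has spectral peak between $\sqrt N$ and $N$. White noise is broadband w.h.p.

### 4.1. A scaling law for every variance

**Theorem 4.2.** Let $\sigma\ge0$. W.h.p., training converges to zero loss simultaneously for all signals with

$$\|Y\|_*\le \ell^{-24}\,n\Big(\sigma+\frac1\omega\Big). \tag{4.1}$$

Along gradient flow, $\|r_t\|_*\le C\ell\, e^{-n(1+\omega\sigma)^2t/20}\|r_0\|_*$.

### 4.2. A matching law for small variance

Put $\delta=\ell^{-6}$. For $M>0$, let $Y^M$ vanish except at four points:

$$Y^M(1)=(M,0),\quad Y^M(\tfrac12)=(0,-\delta M),\quad Y^M(\tfrac32)=(0,2\delta M),\quad Y^M(\tfrac52)=(0,-2\delta M).$$

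Then $M\le\|Y^M\|_*\le2M$.

**Theorem 4.3.** Suppose that $\omega\sigma\le\ell^{-24}$ and $M\ge\ell^{24}n/\omega$. W.h.p., training on $Y^M$ converges to a local minimum with loss $3\delta^2M^2$. The squared error in the second channel is then two thirds of that channel's energy.

**Remark 4.4.** The initial feature matrix $(\sin(\omega w_jx))_{x,j}$ has all $N$ singular values equal to $(1+o(1))\sqrt{n/2}$ w.h.p. (Sec. A.2). So zero loss is attainable, and the singular value estimate used in [1] holds in the runs that fail.

To compare initializations, fix $p,b\ge1$ and take

$$n=\lceil N^q\rceil,\qquad \sigma^2=\Theta(n^{-p}),\qquad \omega=N^b\log n.$$

Call $q$ *sufficient* if w.h.p. training fits all broadband signals. Let $q^*(p,b)$ be the infimum of those $q_0$ for which every $q>q_0$ is sufficient.

**Corollary 4.5.**

1. For LeCun's initialization, $q^*(1,b)=1$ for every $b$.
2. If $p>4b/(2b+1)$, then $q^*(p,b)=b+\frac12$. In particular, Initialization 1 has $q^*(\frac32,1)=\frac32$.
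3. For $\frac43<p<2$ we have $\sup_b q^*(p,b)=1/(2-p)$, which is $2$ for Initialization 1. For $p\ge2$ the supremum is infinite.

*Proof.* Theorem 4.2 gives $q^*\le b+\frac12$, and also $q^*\le1/(2-p)$ when $p<2$. If $q<1$, the $3n<2N$ parameters represent only a null set of signals, so $q^*\ge1$. Theorem 4.3 with $M=\sqrt N$ shows that $q$ is not sufficient when $\max(1,2b/p)<q<b+\frac12$. This proves parts 1 and 2. For part 3, let $b$ increase to $p/(4-2p)$, or to infinity if $p\ge2$. ∎

For example, take $n=\lceil N^{1.4}\rceil$, $\omega=N\log n$ and the signal $Y^{\sqrt N}$, whose mean power is $1+o(1)$. With the same hidden weights, LeCun's initialization reaches zero loss and Initialization 1 does not.

### 4.3. Analyzing the proof methodology

This subsection is informal. Write $\xi_j=\omega w_j$ for the frequency of neuron $j$. Before $\xi_j$ has moved by order one, the neuron can change its contribution by about $\sigma$ through its hidden weight, or by about $1/\omega$ through its output weight. A unit band of frequencies contains about $n/N$ neurons and must supply an amplitude of up to $\|Y\|_*/N$. Comparing the two gives (4.1). The argument in [1] treats the initial output weights as a source of drift, and does not count the fitting that they let the hidden layer do.

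When the budget is exceeded on $Y^M$, the first channel pulls every frequency to one of the points $c_k=(k+\frac12)\pi$. By aliasing, a field with these frequencies satisfies $f(\frac12)=f(\frac32)=-f(\frac52)$. The second channel violates this relation. Its signs are chosen so that the remaining residual pushes each displaced neuron back to its $c_k$.

### 4.4. Designing new initializations

The factor $\omega$ both spreads the initial frequencies and multiplies their learning rate by $\omega^2$. The term $1/\omega$ in (4.1) comes from the second effect, which can be removed without changing the initial function.

**Theorem 4.6.** Use the activation $\sin x$ and draw $w_j\sim\mathcal N(0,\omega^2)$. Under (3.1), for any $\sigma\ge0$, w.h.p. training converges to zero loss for all signals of mean power at most one.

## 5. Conclusion

In this model, width $\max(N,\omega M)$ suffices, up to logarithms, for all signals of spectral peak $M$ at every output variance. Small variances need that width, while larger ones can need polynomially less. The effect of an initialization therefore has to be assessed together with the frequency of the activation.

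## 6. Limitations

Our inputs are not of unit norm and our frequency grows with $N$. The results therefore limit the design rule of [1], but are not counterexamples to its theorems as stated.

Failure is proved for one family of two-channel signals, and the limiting loss is a fraction of order $\ell^{-12}$ of the total signal energy. We do not claim failure for typical signals. We also do not prove that (4.1) is sharp when $\omega\sigma$ is large.

The results are asymptotic, the logarithmic powers are not optimized, and we report no experiments. Deep networks and adaptive optimizers are not covered.

---

# Supplementary Material

## A.1. Preliminaries

Put $\xi_j=\omega w_j$, $u_j=\omega a_j$ and $s=\omega\sigma$. Let $\phi(\xi)=(\sin\xi x)_{x\in X}$, and let $\hat e(\xi)=\sum_xe(x)\sin\xi x$ for a signal $e$. Primes denote $\xi$-derivatives. Gradient flow reads

$$\dot u_j=\omega\,\hat r(\xi_j),\qquad \dot\xi_j=\omega\,u_j\cdot\hat r'(\xi_j),\qquad f=\omega^{-1}\sum_ju_j\phi(\xi_j). \tag{A.1}$$

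Using the symmetries $\xi_j\mapsto\xi_j+2\pi m$ and $(u_j,\xi_j)\mapsto(-u_j,-\xi_j)$, we place each initial frequency $\xi_j^0$ in $[0,\pi m]$. The Gaussian wrapped modulo $2\pi m$ has Fourier coefficients $e^{-k^2\omega^2/2m^2}\le e^{-2k^2\ell^2}$. Up to total variation $O(ne^{-2\ell^2})$, we may thus take the $\xi^0_j$ to be independent and uniform on $[0,\pi m]$, and independent of the $u_j^0\sim\mathcal N(0,s^2I_2)$.

Call a measure *spread* if it is supported within $O(1)$ of $[0,\pi m]$ and gives mass $O(1/N)$ to each unit interval. Bounded displacements preserve this property. By Chernoff and Gaussian tail bounds, w.h.p.

$$\text{the empirical measure of the }\xi_j^0\text{ is spread},\qquad \max_j|u_j^0|\le s\ell. \tag{A.2}$$

**Lemma A.1.**

(a) For $i\ge0$, $\sup|\hat e^{(i)}|\le(5/2)^i\|e\|_*$.

(b) If $\Pi$ is spread and $i\le2$, then $\|\int y\,\phi^{(i)}\,d\Pi\|_*\le C\ell\sup|y|$ for $\mathbb R^2$-valued $y$. In particular, $\|\frac1n\sum_jy_j\phi^{(i)}(\xi_j)\|_*\le C\ell\max|y_j|$ when the $\xi_j$ are spread.

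(c) If $\chi:X\to\mathbb R$ is monotone, then $\|\chi e\|_*\le C\ell\max|\chi|\,\|e\|_*$.

*Proof.* Bernstein's inequality for trigonometric polynomials gives $\|xe\|_*\le\frac52\|e\|_*$, and hence (a). Summing a geometric series gives

$$\Big|\sum_{x\in X}e^{i\xi x}\Big|\le\frac{CN}{1+\operatorname{dist}(\xi,2\pi m\mathbb Z)}. \tag{A.3}$$

Summing (A.3) over unit intervals and applying Bernstein's inequality gives (b). Partial Fourier sums have norm $O(\log N)$ for $\|\cdot\|_*$, so (c) follows by summation by parts. ∎

The next lemma is the standard capture argument [14]. It reduces all three theorems to gradient flow.

**Lemma A.2.** Suppose that gradient flow converges to a local minimum $\theta^\infty$. Then gradient descent from the same point, at any sufficiently small learning rate, converges to a local minimum with the same loss.

*Proof.* Let $E=\mathcal L-\mathcal L(\theta^\infty)$. Since $\mathcal L$ is analytic, Łojasiewicz's inequality gives a ball about $\theta^\infty$ on which $E\ge0$ and $|\nabla E|\ge c_0E^{1-\vartheta}$, with $c_0>0$ and $0<\vartheta<1$.

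At a small learning rate, a step from the half-radius ball stays in the ball and satisfies $E_i-E_{i+1}\ge\frac12|\nabla E(\theta_i)|\,|\theta_{i+1}-\theta_i|$. By concavity,

$$|\theta_{i+1}-\theta_i|\le\frac2{c_0\vartheta}\big(E_i^\vartheta-E_{i+1}^\vartheta\big).$$

Iterates that come close enough to $\theta^\infty$ therefore stay in the half-radius ball and converge to a critical point, where $E=0$. They do come that close, because Euler's method converges on bounded time intervals. ∎

## A.2. Proof of Theorems 4.2 and 4.6

By (A.1), $\dot r=-n\mathcal Kr$, where

$$\mathcal Kr=\frac1n\sum_j\Big[\hat r(\xi_j)\,\phi(\xi_j)+u_ju_j^\top\hat r'(\xi_j)\,\phi'(\xi_j)\Big].$$

The expectation $\bar{\mathcal K}$ of this operator at initialization is multiplication by $\frac12(1+s^2x^2)$. Put $S=1+s$ and $\zeta=\ell^{-5}$. Since $S^2\le5(1+s^2/4)$, Lemma A.1(c) gives

$$\|e^{-t\bar{\mathcal K}}r\|_*\le C\ell\,e^{-S^2t/10}\|r\|_*. \tag{A.4}$$

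**The kernel.** Divide $[0,\pi m]$ into equal intervals $I$ of length between $\zeta/2$ and $\zeta$, each of probability $\pi_0$. Bernstein's concentration inequality shows that w.h.p., for all $I$,

$$\frac1n\#\{j:\xi_j^0\in I\}=\pi_0(1+O(\zeta)),\qquad \frac1n\sum_{\xi^0_j\in I}u_j^0u_j^{0\top}=\pi_0s^2(I_2+O(\zeta)).$$

Indeed, each estimate fails with probability at most $Ce^{-c\zeta^3n/N}\le Ce^{-c\ell^9}$.

Consider any parameters with

$$|\xi_j-\xi_j^0|\le\zeta,\qquad|u_j-u_j^0|\le\zeta S\qquad\text{for all }j. \tag{A.5}$$

In $\mathcal Kr$, replace $u_j$ by $u_j^0$, and replace $\xi_j$ by the midpoint of the interval containing $\xi_j^0$. Next drop the $O(\zeta)$ errors above. Finally replace the resulting Riemann sum by its integral, which is $\bar{\mathcal K}r$. By Lemma A.1(a,b), integrated along the displacements, each operation costs at most $C\ell^3\zeta S^2\|r\|_*$. Hence

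$$\|(\mathcal K-\bar{\mathcal K})r\|_*\le C\ell^{-2}S^2\|r\|_*. \tag{A.6}$$

Applying (A.6) to eigenvectors, with $s=0$ and $u_j=0$, proves Remark 4.4.

**The initial residual.** Given the frequencies, $\sum_xf_0(x)e^{i\xi x}$ is a centered Gaussian vector. By (A.2) and (A.3), its variance is at most $C\sigma^2nN$. Its supremum over $\xi$ is at most twice its maximum over a net of $O(N)$ points. Thus $\|f_0\|_*\le\ell\sigma\sqrt{nN}$ w.h.p. With (3.1) and (4.1), this gives $\|r_0\|_*\le2\ell^{-11}nS/\omega$.

**The trajectory.** As long as (A.5) holds, Duhamel's formula, (A.4), (A.6) and Grönwall's inequality give

$$\|r_t\|_*\le C\ell\,e^{-nS^2t/20}\|r_0\|_*.$$

Inserting this in (A.1), the total movement of $u_j$ is at most $C\ell^{-10}/S$, and that of $\xi_j$ is at most $C\ell^{-9}$. So (A.5) never fails, the parameters converge, and $r_t\to0$. None of the events used depends on $Y$. This proves Theorem 4.2.

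For Theorem 4.6, put $\xi_j=w_j$ and $u_j=a_j$. The initial frequencies have the same law as before, and (A.1) holds with $1$ in place of $\omega$. The proof above then covers all signals with $\|Y\|_*\le\ell^{-24}n(\sigma+1)$. By (3.1), this includes those with $\|Y\|_*\le N$. ∎

## A.3. Proof of Theorem 4.3

Put $\eta=\ell^{-2}$ and $\varepsilon=n/(\omega M)$. Then $\delta=\eta^3$ and $\varepsilon,s\le\eta^{12}$. We repeatedly use $\ell\eta\to0$. Define

$$G(\xi)=\sin\tfrac\xi2+\sin\tfrac{3\xi}2-\sin\tfrac{5\xi}2,$$

$$R(\xi)=-2\sin\tfrac\xi2+\sin\tfrac{3\xi}2-\sin\tfrac{5\xi}2=-4\sin\tfrac\xi2\,\cos^2\xi .$$

Let $g=f/M$ and $\rho=\hat r/M$, so that

$$\rho=\big(\sin\xi,\ \delta(G+R)\big)-\hat g,\qquad g=\frac\varepsilon n\sum_ju_j\phi(\xi_j).$$

Let $\tau$ be $\omega M$ times the original time. The flow becomes

$$\frac{du_j}{d\tau}=\rho(\xi_j),\qquad \frac{d\xi_j}{d\tau}=u_j\cdot\rho'(\xi_j).$$

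### Step 1: every neuron is captured

Assume (A.2) and let $\tau\le3\ell$. As long as $|\rho|\le2$ and each frequency is within $4$ of its starting point, we have $|u_j|\le C\ell$. Consequently $\|g\|_*\le C\varepsilon\ell^2$ and $|u_{j2}|\le C\delta\ell$. The pair $(u,\xi)=(u_{j1},\xi_j)$ then satisfies

$$\Big|\frac{du}{d\tau}-\sin\xi\Big|\le\mu,\qquad\Big|\frac{d\xi}{d\tau}-u\cos\xi\Big|\le\mu,\qquad|u(0)|\le\mu, \tag{A.7}$$

with $\mu=C\ell\eta^6=o(\eta^5)$. These inequalities are invariant under $(u,\xi)\mapsto(-u,\xi+\pi)$, and we argue modulo this symmetry.

Let $Q_d=\{u\ge d,\ d\le\xi\le\pi-d\}$. For $4\mu\le d\le1$, the inward speed on each face of $Q_d$ is at least $d\cos1-\mu>d/4$. So a neuron in $Q_d$ reaches $Q_1$ within time $4\log(1/d)$ and stays there. There are two kinds of starting point.

* **Suppose $\xi^0\in[\eta^5,\pi-\eta^5]$.** While $\xi\in[\eta^5/2,\pi-\eta^5/2]$, we have $du/d\tau\ge\eta^5/3$. Thus $u\ge-\mu$, and the distance from $\xi$ to $\{0,\pi\}$ decreases at speed at most $2\mu$. At time $1$ the neuron lies in $Q_{\eta^5/4}$.
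* **Suppose $|\xi^0|<\eta^5$.** The neuron starts in the box $|u+\xi|\le\eta$, $|u-\xi|\le\eta/2$. There $\frac d{d\tau}(u-\xi)=-(u-\xi)+O(\eta^3)$. So it can leave only through $|u+\xi|=\eta$, at which point it lies in a copy of $Q_{\eta/4}$.

In both cases $\xi$ moves by less than $4$, and $|\rho|\le1+o(1)$. Hence (A.7) holds on all of $[0,3\ell]$. Moreover $u_{j1}\sin\xi_j\ge-\eta^2$ throughout.

Say that a neuron *lingers* if it is of the second kind and stays in its box until time $2\ell$. We show that w.h.p. no neuron lingers.

First consider the variational equation of the full system, in the norm given by the maximum over neurons of the Euclidean norm on $\mathbb R^3$. For neuron $j$, it consists of the symmetric matrix

$$\begin{pmatrix}0&\rho'(\xi_j)\\ \rho'(\xi_j)^\top&u_j\cdot\rho''(\xi_j)\end{pmatrix}$$

and a coupling term from the variation of $g$. By Lemma A.1, the coupling has norm at most $C\varepsilon\ell^3$. Also $|\rho'|\le1+C\delta$ and $u_j\cdot\rho''(\xi_j)=-u_{j1}\sin\xi_j+O(\mu)\le C\eta^2$. The largest eigenvalue of the matrix is therefore at most $1+C\eta^2$, and variations grow by a factor of at most $e^{(1+C\eta^2)\tau}\le2e^\tau$.

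Now fix all initial weights except $\xi_j^0$. Take two values of $\xi_j^0$, a distance $d$ apart, for which (A.2) holds and neuron $j$ lingers in the same box. The preceding estimates hold for all intermediate initial values too, so the two runs differ by at most $2e^\tau d$.

In the box, the gradient of $\sin\xi+u\cos\xi$ is $(1,1)+O(\eta^2)$. The remaining terms in the equation for $u_{j1}+\xi_j$ have Lipschitz constant $O(\delta+\varepsilon\ell^3)$. The difference $\psi$ of this coordinate between the two runs thus satisfies

$$\frac{d\psi}{d\tau}=\psi+O(\eta^2e^\tau d),\qquad|\psi(0)|=d.$$

It follows that $2\eta\ge|\psi(2\ell)|\ge n^2d/2$. Near each multiple of $\pi$, the lingering values of $\xi_j^0$ therefore have diameter at most $n^{-2}$. By Fubini's theorem and a union bound, the probability that (A.2) holds and some neuron lingers is at most $1/n$.

So w.h.p., at time $3\ell$ every neuron lies in the copy of $Q_1$ around some $c_k=(k+\frac12)\pi$. We may take $0\le k<m$: a neuron captured just outside $[0,\pi m]$ is reflected back by the symmetries of Sec. A.1.

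Let $J_k$ be the set of neurons at $c_k$, and let $n_k=|J_k|$. Only neurons starting within $\eta^5$ of $\pi\mathbb Z$ can change cells. Chernoff's bound and (3.1) therefore give, w.h.p.,

$$mn_k/n=1+O(\eta^5)\qquad\text{for all }k. \tag{A.8}$$

The rest of the proof is deterministic.

### Step 2: the clusters contract

From now on, dots refer to the time $t=\varepsilon\tau$. Put $v_j=\varepsilon u_j$, and $z_j=\xi_j-c_k$ for $j\in J_k$. Then

$$\dot v_j=\rho(\xi_j),\qquad\varepsilon^2\dot z_j=v_j\cdot\rho'(\xi_j),\qquad g=\frac1n\sum_jv_j\phi(\xi_j).$$

Let $\gamma_k=\sin(c_k/2)=\pm2^{-1/2}$. Direct substitution gives

$$G(c_k)=3\gamma_k,\qquad R(c_k)=R'(c_k)=0,\qquad R''(c_k)=-8\gamma_k.$$

Put $\alpha=1-e^{-t}$ and $\beta=1-e^{-3t/2}$, so that $\alpha\le\beta\le\frac32\alpha$. We compare the flow with

$$V_k=\big((-1)^k\alpha,\ 2\delta\gamma_k\beta\big),\qquad \bar\rho=\big(e^{-t}\sin\xi,\ \delta e^{-3t/2}G+\delta R\big).$$

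These satisfy $\dot V_k=\bar\rho(c_k)$.

Let $t_0=3\varepsilon\ell$ and $t_1=\eta^6$. At time $t_0$ we have $|z_j|<0.6$ and $(-1)^kv_{j1}\ge\varepsilon$. On $[t_0,t_1]$, as long as $|z_j|\le1$ and $|\rho|\le2$, we obtain in turn

$$|v_j|\le Ct,\qquad\|g\|_*\le C\ell\eta^6,\qquad|v_{j2}|\le C\delta t,\qquad(-1)^kv_{j1}\ge\varepsilon+\frac{t-t_0}2\ge\frac t{3\ell}.$$

Therefore $\varepsilon^2\dot z_j=-|v_{j1}|\big(\sin z_j+O(\ell\eta^6)\big)$. The two provisional bounds persist, and

$$|z_j|\le C\ell\eta^6+e^{-c(t-t_0)^2/\varepsilon^2}.$$

On $[2t_0,t_1]$ this gives $\dot v_j=\dot V_k+O(\ell\eta^6)$. Since $t_0\le3\ell\eta^{12}$, we conclude that

$$|z_j(t_1)|\le\eta^5,\qquad|v_j(t_1)-V_k(t_1)|\le\eta^{11}. \tag{A.9}$$

### Step 3: a linear estimate

Put $h=e^{-t/2}$. For $A_k\in\mathbb R^2$ and $B_k\in\mathbb R$, define the signal

$$P=\frac1m\sum_{k=0}^{m-1}\Big[A_k\,\phi(c_k)+(\alpha B_k,0)\,\phi'(c_k)\Big].$$

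**Lemma A.3.** Suppose that $A_k(t_1)$ and $B_k(t_1)$ are $O(\eta^5)$, and that on an interval $[t_1,t_2]$,

$$\dot A_k=-\hat P(c_k)+O(\eta^5h),\qquad\frac{\varepsilon^2}\alpha\dot B_k=-e^{-t}B_k-\hat P_1'(c_k)+O(\eta^5h). \tag{A.10}$$

Then $|A_k|+|B_k|\le C\ell\eta^5h$ on that interval, with $C$ independent of $t_2$.

*Proof.* Let $\nu$ range over $\{0,\frac1m,\dots,1\}$. Expand $A_k=\sum_{\nu>0}\tilde A_\nu\sin\nu c_k$ and $B_k=\sum_{\nu<1}\tilde B_\nu\cos\nu c_k$. These are the orthogonal discrete sine and cosine bases. Their vectors have mean square $\frac12$, except at $\nu=1$ and $\nu=0$ respectively, where the mean square is $1$.

If $x=2d\pm\nu$ with $d$ an integer, then

$$\sin xc_k=\pm(-1)^d\sin\nu c_k,\qquad\cos xc_k=(-1)^d\cos\nu c_k. \tag{A.11}$$

Hence (A.10) splits into one system for each $\nu$. Superscripts denote channels, and $e_1,e_2,e_3$ are the coefficients of the error terms:

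$$\begin{aligned}\tfrac d{dt}\tilde A^1&=-\lambda_0\tilde A^1-\alpha\lambda_1\tilde B+e_1,\\ \tfrac d{dt}\tilde A^2&=-\lambda_0\tilde A^2+e_2,\\ \tfrac{\varepsilon^2}\alpha\tfrac d{dt}\tilde B&=-\lambda_1\tilde A^1-(e^{-t}+\alpha\lambda_2)\tilde B+e_3.\end{aligned}$$

For $0<\nu<1$, we have $\lambda_i=\frac12\sum(\pm x)^i$, summed over the points $x=2d\pm\nu$ of $X$. Explicitly,

$$(\lambda_0,\lambda_1,\lambda_2)=\begin{cases}(1,\ \nu,\ 4+\nu^2),&\nu<\frac12,\\ (\frac32,\ \frac34,\ \frac{35}8),&\nu=\frac12,\\ (1,\ \nu-1,\ 1+(1-\nu)^2),&\nu>\frac12.\end{cases}$$

These values are also correct at $\nu=0$ and $\nu=1$, where $\lambda_1=0$ and the missing coefficients are set to zero.

Write $[y]=\sup_{[t_1,t_2]}|y|/h$. Let $D$ be the sum of the $[e_i]$ and the absolute initial values. We have

$$|\lambda_1|\le\min\big(\lambda_0-\tfrac12,\tfrac34\big),\qquad e^{-t}+\alpha\lambda_2\ge1,\qquad\varepsilon^2/\alpha=o(1).$$

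Scalar comparison in each equation gives

$$[\tilde A^1]\le[\tilde B]+CD,\qquad[\tilde B]\le\tfrac45[\tilde A^1]+CD,\qquad[\tilde A^2]\le CD.$$

So the linear map $\mathcal S_\nu$ from initial values and errors to solutions has norm $O(1)$. Subtracting two such systems shows that $\mathcal S_\nu$ is Lipschitz in $(\lambda_0,\lambda_1,\lambda_2)$. Consequently $\sum_\nu\|\mathcal S_{\nu+1/m}-\mathcal S_\nu\|=O(1)$.

To recover $A_k$ and $B_k$, sum by parts in $\nu$. It remains to bound partial sums of the data's coefficients against $\sin\nu c_k$ or $\cos\nu c_k$. The kernels of these partial sums are combinations of geometric sums, each bounded by $C/(1+\operatorname{dist}(d,2m\mathbb Z))$ with $d=k-k'$ or $d=k+k'+1$. Their absolute row sums are $O(\ell)$, which proves the lemma. ∎

### Step 4: the clusters never break

Set

$$A_k=\frac mn\sum_{j\in J_k}v_j-V_k,\qquad B_k=\frac{(-1)^k}{n_k}\sum_{j\in J_k}z_j.$$

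By (A.8) and (A.9), both are $O(\eta^5)$ at time $t_1$. We claim that for all $t\ge t_1$ and $j\in J_k$,

$$|A_k|\le\eta^4h,\qquad|z_j|\le\eta^4h,\qquad|v_j-V_k|\le\delta\alpha. \tag{A.12}$$

These inequalities are strict at $t_1$. We assume them on $[t_1,t_2]$ and improve each one.

**The residual.** By (A.11), the sine transform of $\frac1m\sum_kV_k\phi(c_k)$ is $(\alpha\sin\xi,\ \delta\beta G)$. Also $v_j=\alpha((-1)^k,0)+O(\delta\alpha)$. Expand $\phi(c_k+z_j)$ to first order and use (A.8) and Lemma A.1. This gives

$$\rho=\bar\rho-\hat P+O(\ell\eta^7h)\quad\text{in }C^2(\mathbb R),\qquad\|P\|_*\le C\ell\eta^4h. \tag{A.13}$$

For $|\xi-c_k|\le\eta^4h$, it follows that

$$|\rho'(\xi)|\le C(\delta h^3+\ell\eta^4h)\le C\delta h,\qquad\rho(\xi)=\dot V_k-\hat P(c_k)+O(\ell\eta^7h). \tag{A.14}$$

**The amplitudes.** Integrate the second estimate in (A.14), using (A.9) and $\int_0^th\le2\alpha$. We get $|v_j-V_k|\le C\ell\eta^4\alpha=o(\delta\alpha)$, which improves the third inequality of (A.12).

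**The cluster means.** Summing the same estimate over $J_k$ and using (A.8) gives the first equation of (A.10). Next, (A.13) and (A.14) give

$$\frac{\varepsilon^2}\alpha(-1)^k\dot z_j=\rho_1'(\xi_j)+O(\delta^2h)=-e^{-t}(-1)^kz_j-\hat P_1'(c_k)+O(\eta^5h).$$

Averaging over $J_k$ gives the second equation. By Lemma A.3, $|A_k|+|B_k|\le C\ell\eta^5h$, which improves the first inequality of (A.12).

**The spread within a cluster.** Put $\kappa=h^2+\delta^2$. Then $\kappa\ge2\delta h$, and $\alpha\kappa\ge c\eta^6$ for $t\ge t_1$. For $j\in J_k$ and $|\xi-c_k|\le\eta^4h$, (A.13) and the improved amplitude bound give

$$v_j\cdot\rho''(\xi)=-(1+o(1))(\alpha h^2+8\delta^2\beta)+\alpha\,O(\delta^2h^3+\ell\eta^4h)\le-\tfrac12\alpha\kappa.$$

For $i,j\in J_k$, we therefore have

$$\varepsilon^2\frac d{dt}|z_i-z_j|\le-\tfrac12\alpha\kappa\,|z_i-z_j|+|v_i-v_j|\,|\rho'(\xi_j)|.$$

By (A.14), $|\dot v_i-\dot v_j|\le C\eta^7h^2$, so $|v_i-v_j|\le2\eta^{11}+C\eta^7\alpha$. The last term in the display is thus at most

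$$C\eta^{14}h+C\alpha h\,(\eta^{10}h^2+\ell\eta^{11})\le C\ell\eta^5\,\alpha\kappa\,h.$$

Since $\varepsilon^2=o(\alpha\kappa)$, scalar comparison and (A.9) yield $|z_i-z_j|\le C\ell\eta^5h$. Together with the bound on $B_k$, this gives $|z_j|\le C\ell\eta^5h$, which improves the second inequality. By continuity, (A.12) holds for all $t\ge t_1$.

### Step 5: the limit

By (A.12)–(A.14), we have $\xi_j\to c_k$, each $v_j$ converges, and $\rho\to(0,\delta R)$. By the third inequality of (A.12), the limit of $a_{j2}$ is nonzero and has the sign of $\gamma_k$.

The limiting residual $r^\infty$ lies in the second channel. It takes the values $\delta M(-2,1,-1)$ at $\frac12,\frac32,\frac52$ and vanishes elsewhere. Its squared norm is $6\delta^2M^2$, while that channel has energy $9\delta^2M^2$.

Finally, let $f^\infty$ be the limiting field. Since $R(c_k)=0$, it is orthogonal to $r^\infty$. For arbitrary parameters we therefore have

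$$\mathcal L=3\delta^2M^2+\tfrac12\sum_{x\in X}|f(x)-f^\infty(x)|^2+4\delta M\sum_ja_{j2}\sin\tfrac{\xi_j}2\,\cos^2\xi_j.$$

Every term of the last sum vanishes at the limit and is nonnegative near it. The limit is thus a local minimum with loss $3\delta^2M^2$, and Lemma A.2 transfers the conclusion to gradient descent. ∎
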